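# Mixture families with an exact minimization-free Arimoto-Blahut algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear constraints, the Arimoto-Blahut algorithm needs an $e$-projection in every step. Hayashi removed this inner minimization by replacing the relative entropy with the Bregman divergence of an exponential family, which in general changes the iteration. We determine all classical and quantum mixture families for which such a replacement can leave the iteration unchanged. As Bregman divergence systems, they are exactly the weighted products of state spaces of Jordan algebras of matrices and of free-fermion systems. In particular, an irreducible family has this property if and only if it contains the completely mixed state and either its linear span is closed under squares or its tangent space is closed under cubes. We apply the classification to rate-distortion theory and to energy constraints.

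**Index Terms.** Bregman divergence, mixture family, exponential family, Jordan algebra, free fermion

## I. Introduction

The algorithm of Arimoto [1] and Blahut [2] computes capacities and rate-distortion functions by repeating an explicit update. It has been extended to general objective functions on quantum states [3], and then to classical and quantum mixture families, i.e., sets of states with linear constraints [4], [5]. In the latter extensions the update is no longer explicit. It contains the $e$-projection to the mixture family, which is itself a convex minimization. This step remains in recent work [8], and it is solved numerically in quantum rate-distortion theory [7].

Hayashi [6] formulated the algorithm for an arbitrary Bregman divergence and used this freedom to remove the inner minimization. His potential is the partition function of an exponential family whose dimension equals that of the mixture family. He pointed out that its divergence differs in general from the relative entropy on the mixture family. Consequently, the minimization-free algorithm is a different algorithm, and its iterates can leave the feasible set.

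This raises the following question. *For which mixture families can the exponential family be chosen so that there is no difference?* For such a family, the original algorithm itself is minimization-free and keeps all its guarantees. We allow much more freedom than [6]. The exponential family may be classical or quantum, it may live on a system of any finite size, and several families may be combined with positive weights. We call a mixture family *representable* when such a choice exists.

We obtain three results. First, a classical mixture family is representable exactly when it is a set of conditional distributions, up to a splitting of letters (Theorem 1).

Second, as our main result, we classify the representable quantum mixture families (Theorem 2). One building block is expected, namely the state space of a Jordan algebra, which is itself an exponential family. There is exactly one other. Its typical member is
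$$
\left\{\frac1{2k}\begin{pmatrix}I&C\\ C^\dagger&I\end{pmatrix}\;\middle|\;C\in\mathbb C^{k\times k},\ \|C\|<1\right\}.\tag{1}
$$
For $k\ge2$ this is not an exponential family, but it has the geometry of an exponential family of free fermions.

Third, for irreducible families the classification reduces to an algebraic test and two formulas for the $e$-projection (Corollary 3). The test excludes the marginal constraint of quantum rate-distortion theory, and every energy constraint in dimension at least three.

Section II fixes the definitions, and Section III states the results. Section IV compares them with earlier work. Sections V and VI give applications. Sections VII and VIII contain the proofs, and Section IX discusses the scope of the classification.

## II. Bregman divergence system

### A. Mixture family

We equip the $n\times n$ Hermitian matrices with the inner product $\operatorname{Tr}XY$. Let $\mathcal A$ be an affine space of such matrices with trace one, and let $\mathcal L$ be its space of directions, of dimension $d_0\ge1$. The *mixture family* $\mathcal M$ is the set of positive definite elements of $\mathcal A$, which we assume to be nonempty. It is *classical* when all its elements are diagonal. We put
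$$
\psi(\rho):=\operatorname{Tr}\rho\log\rho,\qquad
\phi_{\mathcal M}(\Theta):=\max_{\rho\in\mathcal M}\big(\operatorname{Tr}\rho\Theta-\psi(\rho)\big).\tag{2}
$$
The unique maximizer is $\nabla\phi_{\mathcal M}(\Theta)$. Thus $\nabla\phi_{\mathcal M}(\log\sigma)$ is the $e$-projection of a state $\sigma>0$, i.e., the minimizer of the relative entropy $D(\rho\|\sigma)$ over $\mathcal M$. In particular,
$$
\phi_{\mathcal M}(\log\rho)=0,\qquad \nabla\phi_{\mathcal M}(\log\rho)=\rho\qquad(\rho\in\mathcal M).\tag{3}
$$
Since $\nabla\phi_{\mathcal M}$ takes values in $\mathcal A$, the Hessian $\nabla^2\phi_{\mathcal M}$ has its range in $\mathcal L$.

We fix $\rho_0\in\mathcal A$ and an orthonormal basis $X^1,\dots,X^{d_0}$ of $\mathcal L$, and define the mixture parameter by $\rho_\eta:=\rho_0+\sum_j\eta_jX^j$. The Legendre transform $\phi_0$ of $\eta\mapsto\psi(\rho_\eta)$ is strictly convex and real analytic on $\mathbb R^{d_0}$, and
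$$
\phi_{\mathcal M}(\Theta)=\operatorname{Tr}\rho_0\Theta+\phi_0\big((\operatorname{Tr}X^j\Theta)_j\big).\tag{4}
$$

### B. Gibbs potential

A *Gibbs potential* is a function of the form
$$
\phi(\theta)=\sum_{s=1}^S\alpha_s\log Z_s(\theta),\qquad Z_s(\theta):=\operatorname{Tr}\exp H_s(\theta),\tag{5}
$$
where $\alpha_s>0$ and each $H_s$ is an affine map into the Hermitian matrices of some finite size. This class is closed under positive linear combinations, affine substitutions, and addition of affine functions. The minimization-free algorithm of [6, Section V-B] corresponds to $S=1$ with a diagonal $H_1$. As in [6], we write
$$
D^\phi(\theta\|\theta'):=\langle\nabla\phi(\theta),\theta-\theta'\rangle-\phi(\theta)+\phi(\theta').
$$

**Definition 1.** The family $\mathcal M$ is *representable* if there are a strictly convex Gibbs potential $\phi$ on $\mathbb R^{d_0}$ and a nonempty open set $O$ such that $\rho_{\nabla\phi(\theta)}\in\mathcal M$ and
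$$
D^\phi(\theta\|\theta')=D\big(\rho_{\nabla\phi(\theta)}\big\|\rho_{\nabla\phi(\theta')}\big)\qquad(\theta,\theta'\in O).\tag{6}
$$

This property depends only on the relative entropy as a function of affine coordinates. Although it is local, it has a global consequence.

**Lemma 1.** $\mathcal M$ is representable if and only if $\phi_{\mathcal M}$ is a Gibbs potential.

*Proof.* By (4), $\phi_{\mathcal M}$ is a Gibbs potential if and only if $\phi_0$ is one. In that case $\phi_0$ satisfies (6). Conversely, (6) with fixed $\theta'$ shows that $\phi^*(\eta)-\psi(\rho_\eta)$ is affine on the open set $\nabla\phi(O)$, where $\phi^*$ is the Legendre transform. After translating the argument of $\phi$ and adding a constant, this difference is zero. Then $\phi=\phi_0$ on an open set, and hence everywhere by analyticity. ∎

The algorithm of [6] repeats $\theta\mapsto\theta-\Omega/\gamma$ and $\eta=\nabla\phi(\theta)$, where $\Omega$ is determined by the objective function and the current point. For $\phi=\phi_0$ it is the algorithm of [4], [5]. The two iterations agree for all linear objective functions only if $\nabla\phi^*-\nabla\phi_0^*$ is constant. Hence Definition 1 expresses the question of Section I.

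**Table I. Notation**

| Symbol | Description | Eq. |
|---|---|---|
| $\mathcal A$, $\mathcal L$ | affine hull and tangent space of $\mathcal M$ | |
| $\psi$, $\phi_{\mathcal M}$ | negative entropy and its transform over $\mathcal M$ | (2) |
| $H_s$, $Z_s$ | Hamiltonians and partition functions | (5) |
| $q_a$, $B$, $c_B$ | coordinates, blocks and weights of a conditional family | (7) |
| $\lambda_i$, $P_i$, $m_i$ | eigenvalues, spectral projections and multiplicities | (10) |
| $K_k$, $Q_k$ | spectral matrix and its quadratic form | (16), (17) |

## III. Classification of representable mixture families

### A. Three kinds of systems

**Example 1 (Conditional family).** Let a finite set $\mathcal Z$ be partitioned into blocks $B$, at most one of which is a singleton. Let $a:\{1,\dots,r\}\to\mathcal Z$ be surjective. Choose $t_i>0$ such that $c_B:=\sum_{i:a(i)=a}t_i$ depends only on the block $B\ni a$, and $\sum_Bc_B=1$. A *conditional family* is the set of all distributions
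$$
p_i=t_i\,q_{a(i)},\qquad q_a>0,\qquad\sum_{a\in B}q_a=1\ \text{ for every }B.\tag{7}
$$
Up to an affine term, its negative entropy is $\sum_Bc_B\sum_{a\in B}q_a\log q_a$. The Legendre transform is $\sum_Bc_B\log\sum_{a\in B}e^{\theta^a/c_B}$, so the family is representable. Blahut's set of joint distributions with a fixed input marginal has this form.

**Example 2 (Jordan system).** Let $\mathcal J\ne0$ be a real linear space of Hermitian matrices that is closed under squares. It is a Euclidean Jordan algebra, and we restrict all matrices to the range of its unit. We use the standard spectral theory [14]. Each $z\in\mathcal J$ equals $\sum_aq_aR_a$ for a complete orthogonal system of primitive idempotents $R_a$. Their number is the rank of $\mathcal J$, and the $q_a$ are distinct on a dense set. We put
$$
\operatorname{tr}z:=\sum_aq_a,\qquad \mathcal D:=\{z\in\mathcal J\mid z>0,\ \operatorname{tr}z=1\},\qquad\psi_{\mathcal J}(z):=\sum_aq_a\log q_a .
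$$
The primitive idempotents of a simple ideal all have the same matrix rank. Hence $\operatorname{tr}z=\operatorname{Tr}Mz$ for a matrix $M>0$ commuting with $\mathcal J$. For $\Theta\in\mathcal J$, the Gibbs variational principle gives
$$
\max_{z\in\mathcal D}\big(\operatorname{Tr}Mz\Theta-\psi_{\mathcal J}(z)\big)=\log\operatorname{Tr}\exp(\log M+\Theta),\tag{8}
$$
with maximizer $e^\Theta/\operatorname{tr}e^\Theta$. We call $(\mathcal D,\psi_{\mathcal J})$ a *Jordan system*.

**Example 3 (Fermi system).** Let $\mathcal T$ be a real linear space of $m\times m$ Hermitian matrices that is closed under cubes. We put
$$
\mathcal D:=\{X\in\mathcal T\mid\|X\|<1\},\qquad\psi_{\mathcal T}(X):=\operatorname{Tr}g(X),
$$
where $g(t):=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. Up to a constant, $\psi_{\mathcal T}$ is the negative entropy of the free-fermion state with one-particle density matrix $(I+X)/2$.

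By polarization, $\mathcal T$ contains all odd powers of its elements. Hence $\tanh\Theta\in\mathcal T$ for $\Theta\in\mathcal T$, and this is the maximizer in
$$
\max_{X\in\mathcal D}\big(\operatorname{Tr}X\Theta-\psi_{\mathcal T}(X)\big)=\operatorname{Tr}\log\cosh\Theta=\log\operatorname{Tr}e^{2\widehat\Theta}-\operatorname{Tr}\Theta-m\log2.\tag{9}
$$
Here $\widehat\Theta$ is the second quantization of $\Theta$ on the exterior algebra of $\mathbb C^m$. It is linear in $\Theta$ and satisfies $\operatorname{Tr}e^{2\widehat\Theta}=\det(I+e^{2\Theta})$. We call $(\mathcal D,\psi_{\mathcal T})$ a *Fermi system*.

### B. Main theorems

**Theorem 1.** A classical mixture family is representable if and only if it is a conditional family.

We call $\rho\in\mathcal M$ *regular* when its number $r$ of distinct eigenvalues is maximal in $\mathcal M$. We write its spectral decomposition as
$$
\rho=\sum_{i=1}^r\lambda_iP_i,\qquad m_i:=\operatorname{Tr}P_i.\tag{10}
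$$
Its *pinching* is the map $X\mapsto\sum_iP_iXP_i$. Its *section* is the classical mixture family $\{(m_ix_i)_i\mid\sum_ix_iP_i\in\mathcal M\}$.

**Theorem 2.** The following conditions on a mixture family $\mathcal M$ are equivalent.

(i) $\mathcal M$ is representable.

(ii) For every regular $\rho\in\mathcal M$, the pinching maps $\mathcal M$ into itself, and the section is a conditional family.

(iii) There are Jordan or Fermi systems $(\mathcal D_l,\psi_l)$, weights $w_l>0$, and an affine bijection $\rho\mapsto(z_l)_l$ from $\mathcal M$ onto $\prod_l\mathcal D_l$ such that $\psi(\rho)-\sum_lw_l\psi_l(z_l)$ is affine.

The implication (iii)⇒(i) follows from (8) and (9). The other implications are proved in Section VIII.

### C. Calculation of the iteration

Under (iii), the algorithm of [4], [5] runs factor by factor. Let $\Omega_l$ be the $l$-th component of $\Omega$ with respect to the pairing in (8) or (9). The updates of a Jordan factor and a Fermi factor are, respectively,
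$$
z_l\mapsto\frac{\exp(\log z_l-\Omega_l/(\gamma w_l))}{\operatorname{tr}\exp(\log z_l-\Omega_l/(\gamma w_l))},\qquad
z_l\mapsto\tanh\Big(\operatorname{artanh}z_l-\frac{\Omega_l}{\gamma w_l}\Big).
$$
We call $\mathcal M$ *irreducible* when only scalar matrices commute with all its elements. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

**Corollary 3.** An irreducible mixture family is representable if and only if $I/n\in\mathcal M$ and one of the following holds.

(a) $\mathbb RI+\mathcal L$ is closed under squares.

(b) $\mathcal L$ is closed under cubes.

In these cases the $e$-projection of a state $\sigma>0$ is, respectively,
$$
\frac{\exp\Pi(\log\sigma)}{\operatorname{Tr}\exp\Pi(\log\sigma)},\qquad\frac{I+\tanh\Pi(\log\sigma)}{n}.\tag{11}
$$

For example, the two-qubit states with both marginals completely mixed satisfy (a). The family (1) satisfies (b), and so do the states $I/3+\sum_{j=1}^3\eta_jJ_j$ with spin-one matrices $J_j$.

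## IV. Comparison with existing characterizations

Nagaoka [9] showed that a classical model is both a mixture family and an exponential family exactly when it is statistically equivalent to a simplex. Ohara and Ishi [10] gave an algebraic classification of these doubly autoparallel models. For symmetric cones with the log-determinant potential, double autoparallelism is characterized by Jordan subalgebras [11]. In all these works, one and the same subset is flat in both senses. In our problem the exponential family may live on an unrelated system, so it imposes no evident condition on $\mathcal L$. Products and Fermi systems arise from this freedom.

Clarke and Cox [12] asked when the quotient moment map of a smooth toric variety equals a weighted Fubini-Study moment map. This is a special case of our classical question. The letters are the facets of a lattice polytope, their probabilities are proportional to the lattice distances, and the exponential family is supported on the lattice points. They showed that the equality is equivalent to strict linear precision, and conjectured that only products of dilated standard simplices have this property.

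Winter and Baumbach [13] proved that a polytope has polynomial barycentric coordinates only if it is affinely a product of simplices. By [12, Theorem 4.4], this gives the shape of the polytope in the lattice case, and we claim no novelty for that conclusion. Theorem 1 allows real constraints, letters that define no facet, and noncommuting $H_s$. Section VIII needs this generality. We know of no earlier form of Theorem 2.

## V. Application to rate-distortion theory

### A. Classical case

Let $\mathcal M$ consist of the joint distributions on $\mathcal X\times\mathcal Y$ with a fixed marginal $P_X$ and a fixed expectation of the distortion $R(x,y)$. Assume that $R(x,\cdot)$ is nonconstant for at least three values of $x$, as in the numerical example of [6]. Then $\mathcal M$ is not representable.

Indeed, $\mathcal L^\perp$ consists of the functions $u(x)+\beta R(x,y)$. If two coordinates were proportional on $\mathcal M$, some nonzero function of this form would have mean zero and be supported on two points. For $\beta\neq0$ the support has at least three points. For $\beta=0$ such a function is constant on one row and zero elsewhere, so its mean is nonzero.

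Hence, if $\mathcal M$ were a conditional family, the map $a$ would be bijective and $\mathcal L^\perp$ would be closed under products. However, the product of $R$ with the indicator of a nonconstant row is not in $\mathcal L^\perp$.

### B. Quantum case

Let $\mathcal M=\{\rho_{AB}>0\mid\operatorname{Tr}_B\rho_{AB}=\rho_A\}$, where $\rho_A>0$ and both systems have dimension at least two. This is the feasible set in [7]. Its classical counterpart is a conditional family, but $\mathcal M$ is never representable.

The space $\mathcal L$ contains $Y\otimes Z$ for all Hermitian $Y$ and traceless Hermitian $Z$, so $\mathcal M$ is irreducible. For $X=|1\rangle\langle1|\otimes Z\ne0$, the matrix $\operatorname{Tr}_BX^2$ is not scalar, so (a) fails. Let $\sigma_j$ be Pauli matrices on two-dimensional subspaces. Then $X=\sum_{j=1}^3\sigma_j\otimes\sigma_j\in\mathcal L$ has $\operatorname{Tr}X^3=-24$, so (b) fails.

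## VI. Application to quantum states with an energy constraint

Let $\mathcal M$ be defined by $\operatorname{Tr}\rho H=c$, where $H\ne0$ is traceless. Then $\mathcal M$ is representable if and only if $n=2$ and $c=0$.

The span of $\mathcal M$ has dimension $n^2-1>(n-1)^2+1$, so $\mathcal M$ is irreducible. The condition $I/n\in\mathcal M$ means $c=0$, and then (a) holds for $n=2$.

Let $n\ge3$. Some two eigenvalues of $H$ satisfy $h_i+h_j\ne0$ with $i\neq j$. For the corresponding eigenvectors, $|i\rangle\langle j|+|j\rangle\langle i|\in\mathcal L$ violates (a). For a unit vector $v$ with $\langle v|H|v\rangle=0$, the matrix $X=|v\rangle\langle v|-I/n\in\mathcal L$ has $\operatorname{Tr}X^3\ne0$ and violates (b).

## VII. Proof of Theorem 1

### A. Preparation

Suppose that $\phi:=\phi_{\mathcal M}$ has the form (5). Each $Z_s$ is entire, and $\nabla\phi=\sum_s\alpha_s\nabla Z_s/Z_s$ is meromorphic. Let $\mathcal A_{\mathbb C}$ be the complexification of $\mathcal A$.

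**Lemma 2.** Let $\Theta(\rho)$ be an analytic continuation of $\log\rho$ along a path in $\mathcal A_{\mathbb C}$ that starts in $\mathcal M$. Then
$$
\prod_s|Z_s(\Theta(\rho))|^{\alpha_s}=1,\qquad\nabla\phi(\Theta(\rho))=\rho.\tag{12}
$$

*Proof.* As long as no $Z_s(\Theta(\rho))$ vanishes, both identities in (3) continue analytically. The real part of the first gives the product formula. By continuity, this formula excludes a first zero on the path. ∎

The inequality in the next lemma is well known, and part (b) is close to the Motzkin-Taussky theorem [15].

**Lemma 3.** Let $A,C,C'$ be $N\times N$ Hermitian matrices.

(a) We have $|\operatorname{Tr}e^{A+\mathrm iC}|\le\operatorname{Tr}e^A$. If equality holds, then $[A,C]=0$ and $e^{\mathrm iC}$ is scalar.

(b) If $e^{2\pi\mathrm i(mC+m'C')}$ is scalar for all integers $m,m'$, then $[C,C']=0$.

*Proof.* (a) Choose an orthonormal basis in which $A+\mathrm iC$ is triangular. The triangle inequality and Jensen's inequality give
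$$
|\operatorname{Tr}e^{A+\mathrm iC}|=\Big|\sum_je^{A_{jj}+\mathrm iC_{jj}}\Big|\le\sum_je^{A_{jj}}\le\operatorname{Tr}e^A.
$$
Equality in the last step makes $A$ diagonal. Then $C$ is triangular and Hermitian, hence diagonal. Equality in the preceding step makes all $e^{\mathrm iC_{jj}}$ equal.

(b) We may assume that $C$ and $C'$ are traceless. Taking determinants shows that the eigenvalues of $C$ and of $mC+C'$ lie in $N^{-1}\mathbb Z$. Let $C''$ be the pinching of $C'$ by the spectral projections of $C$, and let $(c_j,c_j'')$ be the joint eigenvalues of $C$ and $C''$.

As $m\to\infty$, first-order perturbation theory gives the eigenvalues of $mC+C'$ as $mc_j+c_j''+o(1)$. By discreteness, the error terms vanish for large $m$. Thus $\operatorname{Tr}(mC+C')^2=\operatorname{Tr}(mC+C'')^2$, which means $C'=C''$. ∎

### B. Proof of Theorem 1

Example 1 gives sufficiency. Let $\mathcal M$ be classical and representable. Merging letters whose probabilities are proportional on $\mathcal M$ does not change the relative entropy. We may therefore assume that the affine functions $p_1,\dots,p_n$ on $\mathcal A$ are pairwise nonproportional. We restrict $\phi$ to diagonal arguments $\theta$.

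Let the columns of the real matrices $N$ and $A$ be orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$ in $\mathbb R^n$. Let $v_i^T$ be the rows of $N$, and put $D_p:=\operatorname{diag}(p)$. The Fisher information is
$$
J(p):=N^TD_p^{-1}N=\sum_i\frac{v_iv_i^T}{p_i}.
$$

**Step 1:** We show that $V:=J^{-1}$ is a polynomial on $\mathcal A_{\mathbb C}$.

The set of $p\in\mathcal A_{\mathbb C}$ with all $p_i\ne0$ is connected. Take such a $p$ and a continuation $\theta=\log p$. Differentiating (12) gives $\nabla^2\phi(\theta)D_p^{-1}N=N$. Since the Hessian is symmetric with range in $\mathcal L\otimes\mathbb C$, we obtain
$$
V(p)=N^T\nabla^2\phi(\theta)N.\tag{13}
$$
Dropping the constraints in (2) and using (12), we have
$$
\prod_s\left(\frac{Z_s(\operatorname{Re}\theta)}{|Z_s(\theta)|}\right)^{\alpha_s}=e^{\phi(\operatorname{Re}\theta)}\le\sum_i|p_i|.\tag{14}
$$
Each ratio is at least one by Lemma 3(a). Hence each ratio is bounded when $p$ is bounded.

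Lemma 3(a) also gives $|Z_s(\theta+\zeta)|\le C_sZ_s(\operatorname{Re}\theta)$ for $\|\zeta\|\le1$, with $C_s$ independent of $\theta$. By Cauchy's estimates, the first two derivatives of $Z_s$ at $\theta$ are $O(Z_s(\operatorname{Re}\theta))$. Thus (13) is bounded when $p$ is bounded. A rational function with this property is a polynomial.

**Step 2:** We show that $\det(A^TD_pA)$ is constant on $\mathcal A$.

Let $p_i$ be nonconstant, so that $v_i\ne0$. Multiply $VJ=I$ by $p_i$, and evaluate at a point where $p_i$ is the only vanishing coordinate. This gives $Vv_i=0$. Such points are dense in the hyperplane $p_i=0$, so $p_i$ divides $\det V$.

Jacobi's identity for complementary minors reads $\det J=\det(A^TD_pA)/\det D_p$. Hence
$$
\det V(p)\cdot\det(A^TD_pA)=\prod_ip_i.\tag{15}
$$
The nonconstant $p_i$ are pairwise coprime and all divide the first factor. Therefore the second factor is constant.

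**Step 3:** The function $\log\det$ is strictly concave on positive definite matrices. So the affine map $p\mapsto A^TD_pA$ is itself constant on $\mathcal M$. That is, $\sum_ix_if_if_i'=0$ for $x\in\mathcal L$ and $f,f'\in\mathcal L^\perp$.

Hence $\mathcal L^\perp$ is a subalgebra of $\mathbb R^n$ containing the constants. Such an algebra consists of the functions that are constant on the blocks of a partition [9, Appendix]. The constraints are thus $\sum_{i\in B}p_i=c_B$. At most one block is a singleton, because two constant coordinates would be proportional. Undoing the merging gives (7). ∎

## VIII. Proof of Theorem 2

### A. Preparation

Near a regular point, the $\lambda_i$ and $P_i$ are analytic and the $m_i$ are constant. We equip $\mathbb R^r$ with the inner product $\langle x,y\rangle:=\sum_im_ix_iy_i$ and define
$$
K_k(\rho):=\sum_ik_iP_i(\rho)\qquad(k\in\mathbb R^r).\tag{16}
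$$
The map $k\mapsto K_k$ is an isometry. For $X\in\mathcal L$, differentiation of (10) gives
$$
P_iXP_i=d\lambda_i(X)P_i,\qquad dK_k(X)=\sum_{i\ne j}\frac{k_i-k_j}{\lambda_i-\lambda_j}P_iXP_j .
$$
In particular, the pinching of $X$ is $K_{d\lambda(X)}$. The function $\langle k,\lambda(\rho)\rangle$ has first derivative $\operatorname{Tr}K_kX$ in the direction $X$. Its second derivative is
$$
Q_k(X):=\operatorname{Tr}X\,dK_k(X)=\sum_{i\ne j}\frac{k_i-k_j}{\lambda_i-\lambda_j}\|P_iXP_j\|_2^2.\tag{17}
$$

### B. Proof of (i)⇒(ii)

Fix a regular $\rho$. Let $\mathcal U\subset\mathcal A_{\mathbb C}$ be the set of invertible matrices with $r$ distinct eigenvalues. Since $\mathcal M$ is Zariski dense, $r$ is also the maximal number of distinct eigenvalues in $\mathcal A_{\mathbb C}$, and $\mathcal U$ is Zariski open.

The orderings of the eigenvalues form a finite unramified covering of $\mathcal U$. Let $\widetilde{\mathcal U}$ be its connected component through $(\rho,\lambda(\rho))$. The functions $\lambda_i$ and the Lagrange interpolation formulas for $P_i$ are single-valued and holomorphic on $\widetilde{\mathcal U}$.

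For a loop in $\widetilde{\mathcal U}$, record the winding numbers of $\lambda_1,\dots,\lambda_r$ around zero. These vectors form a group $\Lambda\subset\mathbb Z^r$, whose real span we denote by $W$. Continuation along a loop with vector $k$ turns $\log\rho$ into $\log\rho+2\pi\mathrm iK_k(\rho)$.

**Step 1:** Put $L:=(\log\lambda_i(\rho))_i$. We show that
$$
(d\lambda_i(X)/\lambda_i)_i\in W\quad(X\in\mathcal L),\qquad Q_L=Q_k\ \text{ for some }k\in W.\tag{18}
$$

Let $v\in\mathbb Z^r$ satisfy $\sum_iv_ik_i=0$ for all $k\in\Lambda$, and put $f:=\prod_i\lambda_i^{v_i}$. Take a complex line through $\rho$, and consider the component of its preimage in $\widetilde{\mathcal U}$ through the base point. It is a compact Riemann surface with finitely many punctures. The algebraic function $f$ is meromorphic on the compact surface and has winding number zero around each puncture. Thus it has no zeros or poles, and is constant on this surface.

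Since the line is arbitrary, $f$ is constant near the base point, and hence on $\widetilde{\mathcal U}$. Such vectors $v$ span the annihilator of $W$. Therefore
$$
(\log|\lambda_i|)_i\in L+W\quad\text{on }\widetilde{\mathcal U}.\tag{19}
$$
Differentiation gives the first claim of (18).

Let $G$ be the group of permutations of the eigenvalues induced by loops in $\mathcal U$. It preserves the $m_i$. By (19), the $G$-orbit of $L$ lies in $L+W$, and so does its average $\bar L$. Since $\bar L$ is $G$-invariant, $\sum_im_i\bar L_i\lambda_i$ is a single-valued holomorphic function on $\mathcal U$. It is bounded by a constant times the matrix norm. The Riemann extension theorem and Liouville's theorem show that it is affine. Thus $Q_{\bar L}=0$, and $k:=L-\bar L$ proves the second claim.

**Step 2:** Put $\mathcal C:=\mathcal L\cap\operatorname{span}\{P_i\}$. Let $(X,Y)_\rho:=\operatorname{Tr}X\,d\log_\rho(Y)$ be the Hessian of $\psi$, which is an inner product. We show that for every $k'\in\Lambda$ there is $Y\in\mathcal C$ with
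$$
(Y,X)_\rho=\operatorname{Tr}K_{k'}X\qquad(X\in\mathcal L).\tag{20}
$$

Let $\dot H_s$ be the linear part of $H_s$. For $k\in\Lambda$, Lemma 2 gives
$$
\prod_s|Z_s(\log\rho+2\pi\mathrm iK_k)|^{\alpha_s}=1=\prod_sZ_s(\log\rho)^{\alpha_s}.
$$
Hence equality holds in Lemma 3(a) for each $s$. So $\dot H_s(K_k)$ commutes with $H_s(\log\rho)$, and $\exp(2\pi\mathrm i\dot H_s(K_k))$ is scalar. Since $\Lambda$ is a group, Lemma 3(b) shows that $\dot H_s(K_k)$ also commutes with $\dot H_s(K_{k'})$.

Therefore, adding $2\pi\mathrm iK_k$ to the argument multiplies $\exp H_s(\log\rho+tK_{k'})$ by a scalar. The derivative of $Z_s$ in a direction $X$ is $\operatorname{Tr}\dot H_s(X)e^{H_s}$, so this scalar cancels in $\nabla Z_s/Z_s$. We obtain
$$
\nabla\phi(\log\rho+2\pi\mathrm iK_k+tK_{k'})=\nabla\phi(\log\rho+tK_{k'})\qquad(t\in\mathbb R).
$$
Put $\Phi_k:=\nabla^2\phi(\log\rho+2\pi\mathrm iK_k)$. Differentiation in $t$ yields
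$$
\Phi_kK_{k'}=\Phi_0K_{k'}=:Y\in\mathcal L .
$$
On the other hand, differentiating the second identity in (12) in a direction $X\in\mathcal L$ yields
$$
\Phi_k\big(d\log_\rho(X)+2\pi\mathrm i\,dK_k(X)\big)=X .
$$
We pair this with $K_{k'}$. Since $\Phi_k$ is symmetric for the bilinear trace form,
$$
(Y,X)_\rho+2\pi\mathrm i\operatorname{Tr}Y\,dK_k(X)=\operatorname{Tr}K_{k'}X .
$$
All three traces are real. The real part is (20). The imaginary part with $X=Y$ gives $Q_k(Y)=0$ for all $k\in\Lambda$, and hence for all $k\in W$.

By (18), $Q_L(Y)=0$. All coefficients of $Q_L$ in (17) are positive, so $P_iYP_j=0$ for $i\ne j$. Thus $Y=K_{d\lambda(Y)}\in\mathcal C$.

**Step 3:** Let $X\in\mathcal L$ be orthogonal to $\mathcal C$ under $(\cdot,\cdot)_\rho$. By (20), $\operatorname{Tr}K_{k'}X=0$ for all $k'\in W$. By (18), we may choose $k_i'=d\lambda_i(X)/\lambda_i$, which gives
$$
\sum_im_i\,d\lambda_i(X)^2/\lambda_i=0 .
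$$
So the pinching of $X$ is zero. The pinching therefore maps $\mathcal L$ onto $\mathcal C$. It fixes $\rho$ and preserves positive definiteness, so it maps $\mathcal M$ onto $\mathcal M':=\mathcal M\cap\operatorname{span}\{P_i\}$.

Pinching does not increase $\psi$. Hence $\phi_{\mathcal M'}(\Theta)=\phi_{\mathcal M}(\Theta')$, where $\Theta'$ is the orthogonal projection of $\Theta$ onto $\operatorname{span}\{P_i\}$. By Lemma 1, $\mathcal M'$ is representable. The section has the same relative entropy as $\mathcal M'$, so it is a conditional family by Theorem 1. ∎

### C. Proof of (ii)⇒(iii)

Steps 2 and 3 adapt Terng's construction of the reflection group of an isoparametric submanifold [16]. We give a direct matrix proof.

**Step 1:** We show that the eigenvalue vectors locally fill a fixed affine space.

Choose a regular point $\rho_*$ near which $d\lambda$ has constant rank. Invariance under pinching gives
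$$
d\lambda_\rho(\mathcal L)=\{k\mid K_k(\rho)\in\mathcal L\}.
$$
Let $F$ be this space at $\rho_*$, and put $\mathcal F:=\lambda(\rho_*)+F$. By the constant rank theorem, the local image of $\lambda$ is a manifold of dimension $\dim F$. It contains $\lambda(\rho_*+K_k)=\lambda(\rho_*)+k$ for small $k\in F$. Hence, on a small convex neighborhood $U\subset\mathcal M$ of $\rho_*$,
$$
\lambda(\rho)\in\mathcal F,\qquad\{k\mid K_k(\rho)\in\mathcal L\}=F.\tag{21}
$$

The section at $\rho_*$ has the form (7). With $\tau_i:=t_i/m_i$, the space $\mathcal F$ consists of the vectors $x_i=\tau_iq_{a(i)}$ with real $q_a$ summing to one on each block. Replacing these sums by zero gives $F$. Thus $F=\bigoplus_BF_B$, where $F_B$ is the part with $q$ supported on $B$. This sum is orthogonal. The functions $q_a$ on $\mathcal F$ are pairwise nonproportional.

**Step 2:** We decompose the off-diagonal part of $\mathcal L$.

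Fix $\rho\in U$, and let $\mathcal N\subset\mathcal L$ be the kernel of its pinching. Then $\mathcal L=\{K_k\mid k\in F\}\oplus\mathcal N$. By (21), the operators $dK_k$ with $k\in F$ preserve $\mathcal N$. They are self-adjoint, commute with each other, and depend linearly on $k$. So there is an orthogonal decomposition
$$
\mathcal N=\bigoplus_\nu\mathcal N_\nu,\qquad dK_k(X)=\langle\nu,k\rangle X\quad(X\in\mathcal N_\nu,\ k\in F).\tag{22}
$$
We call the vectors $\nu\in F$ with $\mathcal N_\nu\neq0$ the *roots* at $\rho$.

Take $X\in\mathcal N_\nu$ with $\operatorname{Tr}X^2=1$. The second derivative $\lambda''$ of $\lambda(\rho+tX)$ at $t=0$ lies in $F$, and $\langle k,\lambda''\rangle=Q_k(X)$ for all $k\in\mathbb R^r$. Taking $k\in F$ gives $\lambda''=\nu$. Taking $k=\lambda$ then gives
$$
\langle\nu,\lambda\rangle=1.\tag{23}
$$
If $P_iXP_j\ne0$, then (22) and (23) imply
$$
x_i-x_j=(\lambda_i-\lambda_j)\langle\nu,x\rangle\qquad(x\in F\cup\mathcal F).\tag{24}
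$$
We call $i\ne j$ *coupled* at $\rho$ when $P_i\mathcal LP_j\ne0$. Every coupled pair satisfies (24) for some root.

**Step 3:** We show that the orthogonal reflection $s_\nu$ in $\nu^\perp$ acts on $\mathcal F$ by permuting coordinates.

Let $u$ be the unit vector in the direction of $\nu$, and keep $X$ as above. Write a point $x\in\mathcal F$ near $\lambda$ as $x=y+cu$ with $y\perp u$. With all $K$'s evaluated at $\rho$, consider the curve
$$
\sigma(t):=K_y+c(K_u\cos t+X\sin t)\in\mathcal A .
$$
For small $t$ it lies in $U$, and we put $x(t):=\lambda(\sigma(t))\in\mathcal F$.

Let $h\in F$ be orthogonal to $u$. By (24), $K_h$ commutes with $X$. It therefore commutes with $\sigma(t)$ and with each $P_i(\sigma(t))$. By continuity from $t=0$, it acts as $h_i$ on the range of $P_i(\sigma(t))$. Hence
$$
\langle h,x(t)\rangle=\operatorname{Tr}K_h\sigma(t)=\langle h,x\rangle,
$$
so $x(t)-x\in\mathbb Ru$. Also, $\langle x(t),x(t)\rangle=\operatorname{Tr}\sigma(t)^2=\langle x,x\rangle$. By continuity, $x(t)=x$ for small $t$.

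The characteristic polynomial of $\sigma(t)$ is analytic in $t$, so it is constant on $\mathbb R$. At $t=\pi$ we find that $K_{s_\nu x}$ and $K_x$ have the same eigenvalues with multiplicities. The $r$ entries of $x$ are distinct. Thus there is a permutation $\omega$ with
$$
(s_\nu x)_i=x_{\omega(i)},\qquad m_{\omega(i)}=m_i .
$$
Finitely many proper affine subspaces cannot cover an open set, so one $\omega$ works for all $x\in\mathcal F$.

**Step 4:** We list the possible roots.

The permutation $\omega$ preserves proportionality of coordinates, so it induces an involution $\bar\omega$ of $\mathcal Z$. The reflection preserves the polytope $\{x\in\mathcal F\mid x\ge0\}$, on which each $q_a$ has maximum one. Therefore
$$
q_a\circ s_\nu=q_{\bar\omega(a)},\qquad\tau_{\omega(i)}=\tau_i .
$$
The blocks are the only subsets of $\mathcal Z$ on which the $q_a$ sum identically to one. Hence $\bar\omega$ permutes the blocks.

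The $(-1)$-eigenspace of $s_\nu$ on $F$ has dimension one. An exchanged pair of blocks $B,B'$ contributes $|B|-1\ge1$ to this dimension. Each transposition inside an invariant block contributes one. Put $n_B:=\sum_{i:a(i)\in B}m_i$. Only two cases remain.

- **(A)** $\bar\omega$ transposes two elements $b,b'$ of a block $B$. Then $\nu\in F_B$, and $\langle\nu,\cdot\rangle$ is proportional to $q_b-q_{b'}$ on $F$.
- **(B)** $\bar\omega$ exchanges two blocks $B,B'$ of size two. Then $\nu\in F_B\oplus F_{B'}$, $c_B=c_{B'}$ and $n_B=n_{B'}$.

We sort the nonsingleton blocks into classes, indexed by $l$. Each block of size at least three forms a class by itself. Blocks of size two are in the same class when they have the same ratio $c_B/n_B$. Let $F_l$ be the sum of the $F_B$ in class $l$, and let $\Pi_l$ be the orthogonal projection onto $F_l$. At every point of $U$, every root lies in a single $F_l$.

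**Step 5:** We split $\mathcal L$ into fixed linear subspaces.

Let $e\in\mathcal F$ be given by $q_a=1/|B|$ for $a\in B$. It is fixed by every $s_\nu$, so $\langle\nu,e\rangle=0$. By (24), $e_i=e_j$ for every coupled pair, and hence $dK_e=0$. Thus $E:=K_e(\rho)$ is a constant positive definite matrix on $U$. It commutes with all elements of $U$, and hence with all elements of $\mathcal A$.

For $\rho\in U$, define
$$
T_l(\rho):=K_{\Pi_l(\lambda(\rho)-e)}(\rho)\in\mathcal L .
$$
Its derivative sends $K_k$ to $K_{\Pi_lk}$ for $k\in F$. On $\mathcal N_\nu$ it is multiplication by $\langle\nu,\Pi_l(\lambda-e)\rangle$. By (23), this number is one if $\nu\in F_l$, and it is zero otherwise. So $dT_l$ is an orthogonal projection of $\mathcal L$ at each point.

Consequently, the map $\rho\mapsto2T_l(\rho)-(\rho-E)$ has an orthogonal derivative everywhere on $U$. It is a local Euclidean isometry, and hence affine. Thus $dT_l$ is the projection onto a fixed subspace $\mathcal L_l$. This subspace contains $K_k(\rho)$ for all $k\in F_l$ and $\rho\in U$.

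Since $\sum_lT_l(\rho)=\rho-E$, we conclude that $\mathcal L=\bigoplus_l\mathcal L_l$, and that $T_l(\rho)$ is the $\mathcal L_l$-component of $\rho-E$.

**Step 6:** We identify the factors.

Put $\mathcal T_l:=E^{-1}\mathcal L_l$ and $R_a:=\sum_{i:a(i)=a}P_i$. For each $\rho\in U$, the space $\mathcal T_l$ contains every matrix $\sum_av_aR_a(\rho)$ for which $v$ is supported on class $l$ and sums to zero on each block. Moreover, the matrices
$$
X_l:=E^{-1}T_l(\rho)=\sum_{B\in l}\sum_{a\in B}(|B|q_a-1)R_a\qquad(\rho\in U)\tag{25}
$$
fill an open subset of $\mathcal T_l$. Since $\tau_i=|B|e_i$ for $a(i)\in B$, we have on $U$
$$
\psi(\rho)=\sum_Bc_B\sum_{a\in B}q_a\log q_a+\operatorname{Tr}\rho\log E+\sum_Bc_B\log|B|.\tag{26}
$$

*Blocks of size two.* Write $B=\{a,a'\}$ and $\xi_B:=q_a-q_{a'}$. Then $X_l=\sum_{B\in l}\xi_B(R_a-R_{a'})$. Its cube has the same form, so it lies in $\mathcal T_l$. The polynomial condition $X^3\in\mathcal T_l$ holds on an open subset, and hence on all of $\mathcal T_l$.

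Since $g$ is even and $g(0)=0$, we have $\operatorname{Tr}g(X_l)=\sum_{B\in l}n_Bg(\xi_B)$. Also, $\sum_{a\in B}q_a\log q_a=g(\xi_B)-\log2$. Up to a constant, this class therefore contributes $w_l\psi_{\mathcal T_l}(z_l)$ to (26), where $z_l:=X_l$ and $w_l:=c_B/n_B$.

*A block $B$ of size at least three.* Suppose that $i,j$ are coupled, with $a(i)\in B$ and $a(j)\notin B$. By (24), some root $\nu$ restricts on $F_B$ to a nonzero multiple of the functional $q_{a(i)}$. This root must be of type (A) in $B$. However, on the space $\sum_{a\in B}q_a=0$ with $|B|\ge3$, no coordinate is proportional to a difference $q_b-q_{b'}$. So there is no such pair, and $I_B:=\sum_{a\in B}R_a$ is constant on $U$.

We have $I_B\notin\mathcal T_l$, because $\operatorname{Tr}EI_B>0$. Put
$$
\mathcal J:=\mathbb RI_B\oplus\mathcal T_l,\qquad z_l:=\frac{I_B+X_l}{|B|}=\sum_{a\in B}q_aR_a .
$$
The space $\mathcal J$ contains each $R_a(\rho)$ with $a\in B$, and hence it contains $z_l^2$. The positive multiples of the $z_l$ fill an open subset of $\mathcal J$, so $\mathcal J$ is closed under squares.

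The elements of this open set have at most $|B|$ distinct eigenvalues on the range of $I_B$. Hence the rank of $\mathcal J$ is $|B|$, and the $R_a$ are primitive. This class contributes $w_l\psi_{\mathcal J}(z_l)$ to (26), where $w_l:=c_B$.

A singleton block contributes nothing to the first sum in (26). We have obtained an affine bijection from $\mathcal A$ onto the affine hull of $\prod_l\mathcal D_l$, under which $\psi$ equals $\sum_lw_l\psi_l$ plus an affine function on $U$.

The Legendre transforms of the two sides agree on an open set. By (8) and (9) both are real analytic on the whole dual space, so they agree everywhere. Their gradients have ranges $\mathcal M$ and $\prod_l\mathcal D_l$, respectively. Hence these two domains correspond, and the identity holds on all of $\mathcal M$. ∎

### D. Proof of Corollary 3

Let $\mathcal M$ be irreducible and representable. The matrix $E\in\mathcal M$ commutes with $\mathcal A$, so $E=I/n$. If some block has $|B|\ge3$, then $I_B$ also commutes with $\mathcal A$. Hence $I_B=I$ and $\mathcal J=\mathbb RI+\mathcal L$, which is (a). Otherwise, $n(\rho-E)=\sum_{|B|=2}\xi_B(R_a-R_{a'})$ on $U$. Its cube lies in $\mathcal L$, which gives (b) as in Step 6.

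Conversely, let $I/n\in\mathcal M$, and put $\Theta:=\Pi(\log\sigma)$. The $e$-projection of $\sigma$ maximizes $\operatorname{Tr}\rho\Theta-\psi(\rho)$ over $\mathcal M$.

Under (a), the unconstrained maximizer $e^\Theta/\operatorname{Tr}e^\Theta$ lies in $\mathcal M$, and the maximum is $\log\operatorname{Tr}e^\Theta$.

Under (b), all odd powers of $X\in\mathcal L$ are traceless, so the spectrum of $X$ is symmetric. Hence $(I+X)/n\in\mathcal M$ exactly when $\|X\|<1$, and
$$
\psi\big((I+X)/n\big)=\frac1n\operatorname{Tr}g(X)-\log n .
$$
Now (9) applies. In both cases we obtain a Gibbs potential and the corresponding formula in (11). ∎

## IX. Discussion

We have determined when the minimization-free method of [6] can reproduce the algorithm based on relative entropy. In the classical case this happens only for the constraints that Blahut's normalization already handles. In the quantum case it happens exactly for weighted products of Jordan and Fermi systems, whose updates are a normalized exponential and a hyperbolic tangent. For every other mixture family, the mismatch noted in [6] remains for all Gibbs potentials, even on a small open set.

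The classification concerns potentials of the form (5), and it does not exclude every elementary formula. For instance, the constraint $p_1+p_2=p_3$ on four letters does not define a conditional family, but it has the nested potential
$$
\phi_{\mathcal M}(\theta)=\log\Big(2\sqrt{(e^{\theta^1}+e^{\theta^2})e^{\theta^3}}+e^{\theta^4}\Big).
$$
We leave open the classification of families with such nested potentials. It is also open how closely a Gibbs potential of a given size can approximate the relative entropy on a family that is not representable.
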